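# Covering numbers of Gaussian reproducing kernel Hilbert spaces via integer polynomials

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covering numbers, Gaussian RKHS, Integer polynomials, Small deviations

**Abstract.** Kühn [J. Complexity 27 (2011) 489–499] proved that the unit ball of a Gaussian reproducing kernel Hilbert space on $[0,1]^d$ has metric entropy of order $(\log\frac1\varepsilon)^{d+1}/(\log\log\frac1\varepsilon)^d$, both in the sup-norm and in $L_p$ for $2\le p<\infty$.

We give a short proof by counting polynomials with integer coefficients. One finite set of such polynomials supplies both a net and a packing, and the lower bound comes down to the fact that a positive integer is at least one. A finer count yields the asymptotic constant $2^d/(d+1)!$, for the entropy as well as for the small deviations of the associated Gaussian process.

## 1. Introduction

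Error bounds for kernel methods in learning theory depend on the size of the unit ball of a reproducing kernel Hilbert space (RKHS), measured by its covering numbers. The same numbers govern the small deviations of Gaussian processes. We refer to [13] for the first subject and to [1] for the second.

For Gaussian kernels on a cube, Zhou [18] obtained an upper bound and Kühn [9] found the exact order. The harder half of Kühn's proof is the lower bound. It compares volumes, and for this purpose it factors finite-rank operators through the embedding, evaluates their determinants by the formula for the Hilbert matrix, and passes to tensor powers.

Steinwart and Fischer [14] later improved the constants in the upper bound, referring to [9] for the lower one. Takhanov [16] estimates the entropy through the eigenvalues of the kernel, again with a volume comparison for the lower bound. For the sup-norm in dimension one, Aurzada et al. [1] had deduced the result from the Paley–Wiener theorem and the entropy theorem of Kolmogorov and Tikhomirov [8] for entire functions.

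The proof in this note uses no volumes, determinants, eigenvalues or complex analysis. We multiply the integer polynomials of bounded degree and height by a Gaussian weight. At one scale these functions form a net for the unit ball. At a smaller scale they lie inside the ball, and they are well separated, because the integral of the square of a non-zero integer polynomial is a positive rational number whose denominator is under control.

Both ingredients are classical. Rounding the coefficients of an expansion is the method of Vitushkin and of Kolmogorov and Tikhomirov for analytic functions, see [8]. Van der Vaart and van Zanten [17] used it for upper bounds in Gaussian RKHSs. The integrality argument is that of Gelfond and Schnirelman in prime number theory, see [2,10,11]. Our contribution is the observation that this argument gives the sharp lower bound for the entropy; we know of no earlier use of it for this purpose.

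Section 2 fixes notation and describes the unit ball. Section 3 contains the proof of Kühn's theorem, which relies on no cited result. Section 4 is a supplement that answers two questions left open in [9].

## 2. Preliminaries

We fix $\sigma>0$ and $d\in\mathbb N$, and put $Q=[0,1]^d$ and $a=\sigma^2d$. All spaces are real. The Euclidean norm is $\|\cdot\|$, and the norm of $L_p(Q)$ is $\|\cdot\|_p$. For $\nu\in\mathbb N_0^d$ we write $|\nu|=\sum_j\nu_j$, $\nu!=\prod_j\nu_j!$ and $x^\nu=\prod_jx_j^{\nu_j}$. "Degree" means total degree.

In a given limit, $f\sim g$ means that $f/g\to1$, and $f\asymp g$ means that $f/g$ eventually stays between two positive constants. These constants may depend on $\sigma$ and $d$.

### 2.1. Covering numbers

For a subset $A$ of a normed space $E$, let $\mathcal N(\varepsilon,A;E)$ be the least number of closed balls of radius $\varepsilon$ in $E$ whose union contains $A$. If $A$ contains $M$ points with mutual distances greater than $2\varepsilon$, then $\mathcal N(\varepsilon,A;E)\ge M$, since no such ball contains two of them.

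### 2.2. Gaussian reproducing kernel Hilbert spaces

Let $k_x(y)=\exp(-\sigma^2\|x-y\|^2)$. The Gaussian RKHS $H_\sigma(Q)$ is the Hilbert space of functions on $Q$ in which the $k_x$, $x\in Q$, span a dense subspace and $f(x)=\langle f,k_x\rangle$ for all $f$ and $x$. We denote its closed unit ball by $B$. The covering numbers of its embeddings into $L_p(Q)$ and $C(Q)$ are
$$
\mathcal N_p(\varepsilon)=\mathcal N(\varepsilon,B;L_p(Q))\quad(p<\infty),\qquad \mathcal N_\infty(\varepsilon)=\mathcal N(\varepsilon,B;C(Q)).
$$
As $Q$ has measure one, $\mathcal N_2\le\mathcal N_p\le\mathcal N_\infty$ for $2\le p\le\infty$.

Put
$$
w(x)=\exp(-\sigma^2\|x\|^2),\qquad \mu_\nu=\sqrt{(2\sigma^2)^{|\nu|}/\nu!}\,.
$$
Then $e^{-a}\le w\le1$ on $Q$. Multiplying $d$ exponential series gives
$$
\sum_\nu\mu_\nu^2z^\nu=\exp\big(2\sigma^2(z_1+\dots+z_d)\big),\qquad z\in\mathbb R^d. \tag{1}
$$
The following description of $B$ is known, see [15] and [13, Chapter 4]. We include the standard proof.

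**Lemma 1.** *The ball $B$ consists exactly of the functions $w(x)\sum_\nu c_\nu x^\nu$ with $\sum_\nu(c_\nu/\mu_\nu)^2\le1$.*

**Proof.** By (1), the vectors $\Phi(x)=(w(x)\mu_\nu x^\nu)_\nu$ lie in $\ell_2$ and satisfy $\langle\Phi(x),\Phi(y)\rangle=k_x(y)=\langle k_x,k_y\rangle$. Hence $k_x\mapsto\Phi(x)$ extends to a linear isometry $V$ of $H_\sigma(Q)$ into $\ell_2$. Since $\|V^*\|=1$ and $V^*V$ is the identity, $V^*$ maps the unit ball of $\ell_2$ onto $B$. Finally,
$$
(V^*b)(x)=\langle V^*b,k_x\rangle=\langle b,\Phi(x)\rangle=w(x)\sum_\nu b_\nu\mu_\nu x^\nu.\qquad\square
$$

## 3. Main result and proof

The following is Theorem 3 of [9].

**Theorem 2.** *Let $\sigma>0$, $d\in\mathbb N$ and $2\le p\le\infty$. Then*
$$
\log\mathcal N_p(\varepsilon)\asymp\psi_d(\varepsilon):=\frac{\left(\log\frac1\varepsilon\right)^{d+1}}{\left(\log\log\frac1\varepsilon\right)^d}\qquad\text{as }\varepsilon\to0.
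$$

**Proof.** Let $\mathcal P_n$ be the set of polynomials in $d$ variables of degree less than $n$ whose coefficients are integers in $[-n^n,n^n]$. The number of coefficients is $\binom{n-1+d}{d}$, which lies between $n^d/d!$ and $n^d$. Therefore
$$
\log\#\mathcal P_n\asymp n^{d+1}\log n. \tag{2}
$$
We show that
$$
\mathcal N_\infty\big(n^{-n/3}\big)\le\#\mathcal P_n\le\mathcal N_2\big(n^{-(d+3)n}\big). \tag{3}
$$
Here and below, $n$ is sufficiently large in terms of $\sigma$ and $d$.

*Step 1. Upper estimate: the functions $n^{-n/2}wP$, $P\in\mathcal P_n$, form a net.*

Let $f=w\sum_\nu c_\nu x^\nu\in B$ be as in Lemma 1. Taking $z=(1,\dots,1)$ in (1) gives $|c_\nu|\le\mu_\nu\le e^a$. Hence
$$
P=\sum_{|\nu|<n}\lfloor n^{n/2}c_\nu\rfloor\,x^\nu
$$
belongs to $\mathcal P_n$. The Cauchy–Schwarz inequality and (1) with $z=(n,\dots,n)$ give
$$
\sum_{|\nu|\ge n}|c_\nu|\le\Big(\sum_{|\nu|\ge n}\mu_\nu^2\Big)^{1/2}\le\Big(n^{-n}\sum_\nu\mu_\nu^2\,n^{|\nu|}\Big)^{1/2}=e^{an}n^{-n/2}.
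$$
Rounding changes each of the remaining coefficients by at most $n^{-n/2}$. Thus
$$
\|f-n^{-n/2}wP\|_\infty\le(n^d+e^{an})\,n^{-n/2}\le n^{-n/3},
$$
which proves the first inequality in (3).

*Step 2. Lower estimate: the functions $f_P=n^{-2n}wP$, $P\in\mathcal P_n$, form a packing.*

The coefficients $c_\nu$ of $n^{-2n}P$ satisfy $|c_\nu|\le n^{-n}$. For $|\nu|<n$ we have $\nu!\le n^{|\nu|}$, and so $\mu_\nu^{-2}\le(n/(2\sigma^2))^n$. Consequently
$$
\sum_{|\nu|<n}(c_\nu/\mu_\nu)^2\le n^d(2\sigma^2n)^{-n}\le1,
$$
and $f_P\in B$ by Lemma 1.

Now let $P_1,P_2\in\mathcal P_n$ be distinct, and put $R=P_1-P_2$. The polynomial $R^2$ has integer coefficients and degree less than $2n$. Since $\int_Qx^\nu\,dx=\prod_j(\nu_j+1)^{-1}$, it follows that
$$
\big((2n)!\big)^d\int_QR(x)^2\,dx\quad\text{is a positive integer.} \tag{4}
$$
Hence $\|R\|_2\ge((2n)!)^{-d/2}\ge(2n)^{-dn}$, and
$$
\|f_{P_1}-f_{P_2}\|_2\ge e^{-a}\,n^{-2n}(2n)^{-dn}>2n^{-(d+3)n}.
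$$
This proves the second inequality in (3).

*Step 3. Choice of $n$.*

For a constant $c>0$ let $n=\lfloor c\log\frac1\varepsilon/\log\log\frac1\varepsilon\rfloor$. As $\varepsilon\to0$ we have $n\log n\sim c\log\frac1\varepsilon$, and (2) gives $\log\#\mathcal P_n\asymp\psi_d(\varepsilon)$.

If $c=4$, then $n^{-n/3}\le\varepsilon$ for small $\varepsilon$, so (3) yields $\mathcal N_p(\varepsilon)\le\#\mathcal P_n$. If $c=1/(d+4)$, then $n^{-(d+3)n}\ge\varepsilon$ for small $\varepsilon$, so (3) yields $\mathcal N_p(\varepsilon)\ge\#\mathcal P_n$. $\square$

**Remark 3.** The theorem holds for $1\le p<2$ as well. Every $f\in B$ satisfies $|f(x)|\le\|k_x\|_{H_\sigma}=1$, so $\|f-g\|_1\ge\frac12\|f-g\|_2^2$ for $f,g\in B$. The functions $f_P$ therefore have mutual $L_1$-distances greater than $2n^{-2(d+3)n}$, and Step 3 applies with $c=1/(2d+7)$.

**Remark 4.** The integral in (4) is the quadratic form of a tensor power of the Hilbert matrix, whose determinant is computed in [9]. Hilbert [4] introduced his matrix to study how small such integrals of integer polynomials can be. All that Step 2 needs from this form is its positivity and a common denominator for its entries.

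## 4. The exact constant and an application to small deviations

Remark 4 of [9] asks whether the entropy, divided by $\psi_d(\varepsilon)$, has a limit. Steinwart and Fischer [14], working on the Euclidean ball, bounded the upper limit by $2^d/d!$. Our argument gives the limit once each coefficient is allowed its own range.

**Theorem 5.** *Let $\sigma>0$, $d\in\mathbb N$ and $2\le p\le\infty$. Then*
$$
\log\mathcal N_p(\varepsilon)\sim C_d\,\psi_d(\varepsilon)\quad\text{as }\varepsilon\to0,\qquad\text{where } C_d=\frac{2^d}{(d+1)!}.
$$

**Proof.** We use Chebyshev's estimate in the form $\operatorname{lcm}(1,\dots,k)\le3^k$, due to Hanson [3]. In (4) we may replace $(2n)!$ by $\operatorname{lcm}(1,\dots,2n)$. Thus
$$
\|R\|_2\ge3^{-dn}\quad\text{for every integer polynomial }R\ne0\text{ of degree less than }n. \tag{5}
$$

*Step 1. Counting.* Put $\lambda_\nu=-\log\mu_\nu$. From $d^{-|\nu|}|\nu|!\le\nu!\le|\nu|!$ we obtain
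$$
\lambda_\nu=\tfrac12|\nu|\log|\nu|+O(|\nu|)\qquad(\nu\neq0). \tag{6}
$$
Let $\Lambda_t=\{\nu:\lambda_\nu\le t\}$ and $m(t)=\#\Lambda_t$. For each $\eta\in(0,1)$ and all large $t$, (6) shows that $\Lambda_t$ contains every $\nu$ with $|\nu|\le(2-\eta)t/\log t$ and no $\nu$ with $|\nu|\ge(2+\eta)t/\log t$. Hence $m(t)\sim(2t/\log t)^d/d!$ as $t\to\infty$.

Let $\mathcal G_t$ be the set of functions $w\sum_\nu c_\nu x^\nu$ with $c_\nu\in e^{-t}\mathbb Z$ and $|c_\nu|\le\mu_\nu$ for all $\nu$. For $\nu\notin\Lambda_t$ this forces $c_\nu=0$. For $\nu\in\Lambda_t$ the number of admissible values lies between $e^{t-\lambda_\nu}$ and $3e^{t-\lambda_\nu}$. Therefore
$$
\log\#\mathcal G_t=\sum_{\nu\in\Lambda_t}(t-\lambda_\nu)+O(m(t))=\int_{-\infty}^tm(s)\,ds+O(m(t))\sim C_d\frac{t^{d+1}}{(\log t)^d}. \tag{7}
$$
For the next two steps, fix $\theta\in(0,\frac12)$ and let $t$ be large.

*Step 2. Upper estimate.* Given $f\in B$, round each coefficient $c_\nu$ towards zero to a multiple of $e^{-t}$. This produces an element of $\mathcal G_t$ whose uniform distance from $f$ is at most
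$$
\sum_\nu\min(e^{-t},\mu_\nu)\le e^{-(1-\theta)t}\sum_\nu\mu_\nu^\theta\le e^{-(1-2\theta)t},
$$
because $\sum_\nu\mu_\nu^\theta<\infty$ by (6). Thus $\mathcal N_\infty(e^{-(1-2\theta)t})\le\#\mathcal G_t$.

*Step 3. Lower estimate.* By Lemma 1, the set $m(t)^{-1/2}\mathcal G_t$ is contained in $B$. Two distinct elements of it differ by $m(t)^{-1/2}e^{-t}wR$, where $R\ne0$ is an integer polynomial of degree less than $n=\lceil3t/\log t\rceil$. By (5), their $L_2$-distance is at least
$$
m(t)^{-1/2}e^{-t-a}\,3^{-dn}=e^{-t-o(t)}>2e^{-(1+\theta)t}.
$$
Thus $\mathcal N_2(e^{-(1+\theta)t})\ge\#\mathcal G_t$.

Together with (7), these two estimates give
$$
\frac{C_d}{(1+\theta)^{d+1}}\le\liminf_{\varepsilon\to0}\frac{\log\mathcal N_p(\varepsilon)}{\psi_d(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log\mathcal N_p(\varepsilon)}{\psi_d(\varepsilon)}\le\frac{C_d}{(1-2\theta)^{d+1}}.
$$
It remains to let $\theta\to0$. $\square$

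To pass to small deviations we quote Aurzada et al. [1, Corollaries 2.2 and 2.4]. Let $X$ be a centered Gaussian vector in a separable Banach space $E$, and let $B_X$ be the unit ball of its RKHS. Let $g(\varepsilon)=C(\log\frac1\varepsilon)^\gamma(\log\log\frac1\varepsilon)^\beta$ with $C,\gamma>0$ and $\beta\in\mathbb R$. Then
$$
\log\mathcal N(\varepsilon,B_X;E)\sim g(\varepsilon)\quad\text{implies}\quad-\log\mathbb P(\|X\|_E\le\varepsilon)\sim g(\varepsilon).
$$
Combined with Theorem 5, this gives the strong equivalence asked for in Remark 8 of [9].

**Theorem 6.** *Let $X$ be the continuous centered Gaussian process on $[0,1]^d$ with covariance $\exp(-\sigma^2\|x-y\|^2)$, and let $2\le p\le\infty$. Then*
$$
-\log\mathbb P\big(\|X\|_p\le\varepsilon\big)\sim\frac{2^d}{(d+1)!}\,\frac{\left(\log\frac1\varepsilon\right)^{d+1}}{\left(\log\log\frac1\varepsilon\right)^d}\qquad\text{as }\varepsilon\to0.
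$$

**Remark 7.** For $p=2$ the constant is not new. Karol' and Nazarov [6, Proposition 4.2] obtained that case of Theorem 6 from the eigenvalue asymptotics of the covariance operator. Since $B$ is an ellipsoid in $L_2(Q)$, those asymptotics also give the case $p=2$ of Theorem 5. The link between entropy and small deviations originates with Kuelbs and Li [7]; see [12] for recent work on Gaussian small ball probabilities. A rate of the same form as $\psi_d$ governs the maximal information gain of the Gaussian kernel [5].
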